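# A Short Convergence Proof for Online Kernel Mean Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that the online kernel mean matching algorithm of Agarwal, Li and Smola converges at rate $O(T^{-1/2})$. The algorithm is analyzed as published, with no projection and any learning rate constant. The key observation is that a gradient step either lands in a fixed ball or does not increase the norm. A few more lines give the same rate for the last iterate and its propensity scores. The underlying duality theorems follow by completing a square.

## 1 Introduction

When treatment is not assigned at random, the treated sample must be reweighted before it can be compared with a control sample. The same need arises in machine learning when training and test covariates have different distributions. Kernel mean matching (KMM) [8] chooses weights that bring the two sample means close together in a feature space. This is a quadratic program with one variable per treated observation.

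Agarwal, Li and Smola [1] obtained a linear-time estimator by running stochastic gradient descent on the dual program. We take their main theorem to be the guarantee for this estimator: it converges at rate $O(T^{-1/2})$ [1, Theorem 7] to the minimum of a problem whose solution gives the KMM weights [1, Theorem 4]. Our contributions are:

1. We prove the convergence theorem from first principles. The entire proof consists of Lemma 2 and Theorem 6.
2. We obtain the same rate for the last iterate and for the mean squared error of its weights (Theorem 7). The result therefore holds whether convergence refers to regret, the averaged iterate, or the last iterate.
3. We derive the duality results [1, Theorems 3–5] without slack variables, Lagrange functions, or a strong duality theorem.

The argument printed in [1] has only three sentences, but it is incomplete. It invokes the regret bound of Zinkevich [11], which concerns iterates projected onto a bounded set, and the algorithm has no projection. It then compares with the objective value at the origin. Such a comparison can locate the minimizer, but it does not control stochastic iterates, whose objective values may increase.

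We know of no complete published proof. The shortest one we can assemble from the literature checks that each loss is coercive, applies the boundedness theorem of Bauschke and Tung [3, Theorem 3.8 and Corollary 3.9], and then applies [11]. The paper [3] is the closest earlier work, and related confinement arguments go back at least to [6]. The proof in [3] examines the loss *before* each step. It needs a bound on the gradient in terms of the loss, a minimizer of each loss, and an estimate of how far a step can overshoot a level set. We examine the loss *after* the step, which removes all three ingredients. This is the main simplification.

The tools themselves are standard. The one-step inequality is familiar from deterministic gradient methods [4, Lemma 2.3], and the telescoping sum is Zinkevich's. The last-iterate recursion is of the type studied by Chung [7], used as in [9]. Our duality identities are explicit Fenchel–Young gaps; see [2, 5] for general duality theorems. All of these steps are proved below. For general smooth convex losses with the same step schedule, [10] gives a last-iterate bound of $O(T^{-1/2}\log T)$. The structure of KMM lets us avoid the logarithm.

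## 2 Propensity Scoring by Mean Matching

Let $X_p=\{x_1,\dots,x_m\}$ be the treatment sample and $X_q=\{x'_1,\dots,x'_{m'}\}$ the control sample.

**Assumption 1 (Explicit Features)** *Each observation has a feature vector $\phi(x)\in\mathbb R^d$. We write $R$ for an upper bound on $\|\phi(x)\|$ over the finite set $X_p\cup X_q$.*

**Weights** Let $S$ be the probability simplex in $\mathbb R^m$, and put

$$\phi_i=\phi(x_i),\qquad \mu=\frac1{m'}\sum_j\phi(x'_j),\qquad u_i=\langle\phi_i,\mu\rangle,\qquad \mu_\alpha=\sum_i\alpha_i\phi_i .$$

For $\lambda>0$, the KMM propensity scores are $\gamma=m\alpha$, where $\alpha$ minimizes over $S$ the objective [1, (16)]

$$Q(\alpha)=\tfrac12\|\mu_\alpha\|^2-\alpha^\top u+\tfrac\lambda2\|\alpha\|^2. \tag{1}$$

**Losses** For $w=(\theta,b)\in\mathbb R^{d+1}$, define the residuals $r_i=r_i(w)=u_i-\langle\phi_i,\theta\rangle-b$. Write $\xi_+=\max(\xi,0)$ and $\rho=\lambda/m$; the latter is called $\lambda'$ in [1]. The dual objective [1, (20)] and the individual losses [1, (28)] are

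$$P(w)=\tfrac12\|\theta\|^2+b+\frac1{2\lambda}\sum_i(r_i)_+^2,\qquad l_i(w)=\tfrac\rho2\|\theta\|^2+\rho b+\tfrac12(r_i)_+^2. \tag{2}$$

These functions are convex and differentiable, and $\frac1m\sum_i l_i=\rho P$.

Throughout, a *constant* depends only on $\rho$, $R$ and the learning rate parameter $c$ of Section 4. In particular, for fixed $\rho$ it does not depend on $m$, $m'$ or $d$.

## 3 Convex Duality by Completing the Square

### 3.1 Kernel Mean Matching

If $\sum_i\alpha_i=1$, then averaging the residuals gives $b=\alpha^\top u-\langle\mu_\alpha,\theta\rangle-\sum_i\alpha_ir_i$. Hence

$$\tfrac12\|\theta\|^2+b=\tfrac12\|\theta-\mu_\alpha\|^2-\sum_i\alpha_ir_i+\alpha^\top u-\tfrac12\|\mu_\alpha\|^2. \tag{3}$$

Putting all the weight on one observation shows that a single loss already controls both $\theta$ and $b$.

**Lemma 2** *There is a constant $D$ such that, for every $i$, the inequality $l_i(w)\le l_i(0)$ implies $\|w\|\le D$. Every nonempty finite sum of the losses has a minimizer, and all its minimizers have norm at most $D$. In particular, this holds for $P$.*

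**Proof** By (3), with $\alpha$ the $i$-th unit vector,

$$l_i(w)=\tfrac\rho2\|\theta-\phi_i\|^2+\left[\tfrac12(r_i)_+^2-\rho r_i\right]+\rho\left(u_i-\tfrac12\|\phi_i\|^2\right).$$

The square bracket is at least $\rho|r_i|-2\rho^2$. Also $|u_i|\le R^2$ and $l_i(0)\le R^4/2$. So $l_i(w)\le l_i(0)$ bounds $\|\theta\|$ and $|r_i|$ by constants, and therefore bounds $b=u_i-\langle\phi_i,\theta\rangle-r_i$ as well. Outside the ball $\|w\|\le D$, a sum of losses exceeds its value at $0$. It thus attains its minimum in that compact ball. ■

Fix a minimizer $w^*=(\theta^*,b^*)$ of $P$, and set

$$\Delta(w)=P(w)-P(w^*),\qquad v(w)=\left(\theta,\frac{(r_1)_+}{\sqrt\lambda},\dots,\frac{(r_m)_+}{\sqrt\lambda}\right).$$

**Theorem 3** *We have $\min P=-\min_S Q$. The unique minimizer of $Q$ on $S$ is given by $\alpha_i^*=(r_i(w^*))_+/\lambda$. Moreover, for all $w$,*

$$\tfrac12\|v(w)-v(w^*)\|^2\le\Delta(w). \tag{4}$$

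**Proof** For $\alpha\in S$, identity (3) gives a sum of nonnegative terms:

$$P(w)+Q(\alpha)=\tfrac12\|\theta-\mu_\alpha\|^2+\frac1{2\lambda}\sum_i\big((r_i)_+-\lambda\alpha_i\big)^2+\sum_i\alpha_i(-r_i)_+ . \tag{5}$$

The equation $\nabla P(w^*)=0$ says that $\theta^*=\mu_{\alpha^*}$ and $\sum_i\alpha^*_i=1$. Thus $\alpha^*\in S$, and at $w=w^*$ the right side of (5) vanishes exactly when $\alpha=\alpha^*$. This proves the first two claims. For (4), take $\alpha=\alpha^*$ in (5) and drop the last sum. ■

### 3.2 Bounded Weights and Entropy Regularization

The other two regularizers of [1] can be treated in the same way. This subsection is not needed for the convergence proof.

For $\lambda\ge1/m$, the bounded-weight problems [1, (17) and (21)] have objectives

$$Q_\infty(\alpha)=\tfrac12\|\mu_\alpha\|^2-\alpha^\top u,\qquad P_\infty(w)=\tfrac12\|\theta\|^2+b+\lambda\sum_i(r_i)_+,$$

where $\alpha$ ranges over $S\cap[0,\lambda]^m$.

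**Theorem 4** *We have $\min P_\infty=-\min Q_\infty$. Every pair of minimizers satisfies $\theta=\mu_\alpha$, with $\alpha_i=\lambda$ if $r_i>0$ and $\alpha_i=0$ if $r_i<0$.*

**Proof** By (3),

$$P_\infty(w)+Q_\infty(\alpha)=\tfrac12\|\theta-\mu_\alpha\|^2+\sum_i\big[(\lambda-\alpha_i)(r_i)_++\alpha_i(-r_i)_+\big].$$

All terms are nonnegative, so it suffices to make them vanish for one pair. Let $\alpha$ minimize $Q_\infty$, and put $\theta=\mu_\alpha$ and $s_i=u_i-\langle\phi_i,\theta\rangle=-\partial_iQ_\infty(\alpha)$. If $\alpha_i<\lambda$ and $\alpha_j>0$, then $s_i\le s_j$, since otherwise moving weight from $j$ to $i$ would decrease $Q_\infty$. Now take $b=\min\{s_j:\alpha_j>0\}$. ■

The sign formula for these weights in [1, Theorem 4] must be restricted to $r_i\ne0$. For example, $m=1$ and $\lambda=3$ force $\alpha_1=1$, which is none of $0,\lambda/2,\lambda$.

For entropy regularization, let $\lambda>0$, $g(\theta)=\log\sum_ie^{\langle\phi_i,\theta\rangle}$ and $\pi_i(\theta)=e^{\langle\phi_i,\theta\rangle-g(\theta)}$. Define

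$$Q_{\rm e}(\alpha)=\sum_i\alpha_i\log\alpha_i+\tfrac\lambda2\|\mu_\alpha-\mu\|^2,\qquad P_{\rm e}(\theta)=g(\theta)-\langle\theta,\mu\rangle+\tfrac1{2\lambda}\|\theta\|^2 .$$

The function $P_{\rm e}$ is the objective [1, (25)]. It is strongly convex, so it has a minimizer $\hat\theta$.

**Theorem 5** *We have $\min P_{\rm e}=-\min_SQ_{\rm e}$, and $\pi(\hat\theta)$ is the unique minimizer of $Q_{\rm e}$ on $S$.*

**Proof** For $\alpha\in S$, expanding the square shows that

$$P_{\rm e}(\theta)+Q_{\rm e}(\alpha)=\frac1{2\lambda}\|\theta-\lambda(\mu-\mu_\alpha)\|^2+\sum_i\alpha_i\log\frac{\alpha_i}{\pi_i(\theta)} .$$

The last sum is a relative entropy, so it is nonnegative and vanishes only for $\alpha=\pi(\theta)$. At $(\hat\theta,\pi(\hat\theta))$ the square also vanishes, because $\nabla P_{\rm e}(\hat\theta)=0$. ■

**Constraints and Penalties** Theorems 3 and 5 of [1] start from minimizing a regularizer $\Omega$ over $S$ subject to $E(\alpha):=\frac12\|\mu_\alpha-\mu\|^2\le\epsilon$. Consider the nondegenerate range $\min_SE<\epsilon<E(\text{uniform})$.

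For $\Omega=\frac12\|\alpha\|^2$ or $\Omega=\sum_i\alpha_i\log\alpha_i$, let $\alpha(\tau)$ be the unique minimizer of $\Omega+\tau E$. By uniqueness and compactness, it is continuous in $\tau\ge0$. It is uniform at $\tau=0$, and $E(\alpha(\tau))\to\min_SE$ as $\tau\to\infty$ because $\Omega$ is bounded. Hence $E(\alpha(\tau))=\epsilon$ for some $\tau>0$, and every other feasible point then has larger $\Omega$. The constrained problem is therefore solved by minimizing $Q$ with $\lambda=1/\tau$, or $Q_{\rm e}$ with $\lambda=\tau$.

For $\Omega=\max_i\alpha_i$, let $\lambda$ be the optimal value of the constrained problem. Every minimizer of $Q_\infty=E-\frac12\|\mu\|^2$ then has $E\le\epsilon$ and $\Omega\le\lambda$, so it solves that problem.

## 4 The Online Algorithm for Kernel Mean Matching

The algorithm of [1, Section 5.1] starts at $w_1=0$ and has a parameter $c>0$.

> Compute $\mu$
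> **for** $t=1,2,\dots$ **do**
> &emsp;Receive an index $i_t$, and set $\eta_t=c/\sqrt t$ and $G_t=(r_{i_t}(w_t))_+$
> &emsp;$\theta_{t+1}=(1-\eta_t\rho)\theta_t+\eta_tG_t\phi_{i_t}$
> &emsp;$b_{t+1}=b_t-\eta_t(\rho-G_t)$
> **end for**

Since $\nabla l_i(w)=\rho(\theta,1)-(r_i)_+(\phi_i,1)$, the update is $w_{t+1}=w_t-\eta_tg_t$, where $f_t=l_{i_t}$ and $g_t=\nabla f_t(w_t)$. The same formula shows that $\nabla l_i$ is Lipschitz with constant $L=\rho+R^2+1$, and that $\|\nabla l_i(0)\|\le M_0:=\rho+R^2(R+1)$.

### 4.1 Rate of Convergence

**Theorem 6** *For every $c>0$ there is a constant $C$ such that, for every sequence of indices and every $T\ge1$,*

$$\frac1T\sum_{t=1}^Tf_t(w_t)-\min_z\frac1T\sum_{t=1}^Tf_t(z)\le\frac C{\sqrt T}. \tag{6}$$

*If the indices are independent and uniform, then $\bar w_T=\frac1T\sum_{t\le T}w_t$ satisfies $\mathbf E\,P(\bar w_T)-\min P\le C/(\rho\sqrt T)$.*

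**Proof** Expanding the square and using convexity gives, for every $z$,

$$\|w_{t+1}-z\|^2\le\|w_t-z\|^2-2\eta_t\big[f_t(w_t)-f_t(z)\big]+\eta_t^2\|g_t\|^2. \tag{7}$$

Once $\eta_t\le1/L$, integrating the Lipschitz gradient along the step gives $f_t(w_{t+1})\le f_t(w_t)-\frac12\eta_t\|g_t\|^2$. Substituting this in (7), with $z=0$, yields

$$\|w_{t+1}\|^2\le\|w_t\|^2-2\eta_t\big[f_t(w_{t+1})-f_t(0)\big].$$

If the bracket is positive, the norm decreases. Otherwise $\|w_{t+1}\|\le D$ by Lemma 2. Thus

$$\|w_{t+1}\|\le\max(\|w_t\|,D).$$

There are at most $(cL)^2$ earlier steps, and each satisfies $\|w_{t+1}\|\le(1+cL)\|w_t\|+cM_0$. So all iterates satisfy $\|w_t\|\le B$ for a constant $B\ge D$, and $\|g_t\|\le M:=LB+M_0$.

Let $z$ attain the minimum in (6), and put $d_t=\|w_t-z\|$. By Lemma 2, $d_t\le2B$. Divide (7) by $2\eta_t$ and sum by parts, using that $1/\eta_t$ increases:

$$\sum_{t=1}^T\big[f_t(w_t)-f_t(z)\big]\le\sum_{t=1}^T\frac{d_t^2-d_{t+1}^2}{2\eta_t}+\frac{M^2}2\sum_{t=1}^T\eta_t\le\left(\frac{2B^2}c+cM^2\right)\sqrt T .$$

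This is (6). For independent uniform indices, $i_t$ is independent of $w_t$, so $\mathbf E[f_t(w_t)-f_t(w^*)]=\rho\,\mathbf E\Delta(w_t)$. The last claim follows from (6) and the convexity of $P$. ■

### 4.2 The Last Iterate and Its Propensity Scores

Theorem 6 is the guarantee that the appeal to [11] in [1] was meant to supply. In practice one converts the last iterate into the scores $\gamma_i(w_T)=(r_i(w_T))_+/\rho$. By Theorem 3, the exact KMM scores are $\gamma_i(w^*)=m\alpha_i^*$.

**Theorem 7** *For every $c>0$ and independent uniform indices, each of*

$$\mathbf E\|w_T-w^*\|^2,\qquad \mathbf E\,P(w_T)-\min P,\qquad \mathbf E\,\frac1m\sum_i\big(\gamma_i(w_T)-m\alpha_i^*\big)^2$$

*is at most a constant times $T^{-1/2}$, for all $T\ge1$.*

**Proof** Write $v=v(w)$ and $v^*=v(w^*)$. Since $P=b+\frac12\|v\|^2$,

$$b-b^*=\Delta(w)-\tfrac12\langle v+v^*,\,v-v^*\rangle .$$

On the ball $\|w\|\le B$, which contains $w^*$, we have $\|v\|^2\le B^2+(R^2+RB+B)^2/\rho$. Hence $\Delta$ is also bounded there by a constant. By (4), both $|b-b^*|$ and $\|\theta-\theta^*\|$ are then at most a constant times $\sqrt{\Delta(w)}$. So there is a constant $\kappa\in(0,1]$ with $\kappa\|w-w^*\|^2\le2c\rho\,\Delta(w)$ on this ball.

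Put $a_t=\mathbf E\|w_t-w^*\|^2$. Taking expectations in (7), with $z=w^*$, gives

$$a_{t+1}\le\left(1-\frac\kappa{\sqrt t}\right)a_t+\frac{c^2M^2}t .$$

Let $t_0=\lceil\kappa^{-2}\rceil$ and $A=\max(4B^2\sqrt{t_0},\,2c^2M^2/\kappa)$. The bound $a_t\le A/\sqrt t$ holds for $t\le t_0$ because $a_t\le4B^2$. For $t\ge t_0$ it passes from $t$ to $t+1$, since

$$a_{t+1}\le\frac A{\sqrt t}-\frac{A\kappa}{2t}\le\frac A{\sqrt t}-\frac A{2t^{3/2}}\le\frac A{\sqrt{t+1}} .$$

This proves the first bound. The other two follow from

$$\frac{\rho}{2m}\sum_i\big(\gamma_i(w)-\gamma_i(w^*)\big)^2\le\Delta(w)\le\frac L{2\rho}\|w-w^*\|^2 .$$

The left inequality is part of (4). The right one holds because the gradient of $\rho P$ is $L$-Lipschitz and vanishes at $w^*$. ■

## 5 Conclusions

Online kernel mean matching needs no projection. Each loss has bounded level sets, and once the step size is at most $1/L$, a step that ends with larger loss than the origin decreases the norm. This gives the $O(T^{-1/2})$ guarantee of [1] for every order of the data. Under random sampling, the duality identity carries the rate over to the last iterate and the mean squared error of its scores.

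Given the features, computing $\mu$, taking $T$ steps and evaluating all scores costs $O((m+m'+T)d)$ operations. For fixed $\rho$, $R$ and $c$, the number of steps needed for a given accuracy is independent of both sample sizes, so the estimator runs in linear time. We have not optimized the constants, which can be large when $c$ is much greater than $1/L$.
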